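# The Approximability of Matroid Blocking Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In matroid blocking bandits, a player pulls an independent set of arms in every round, and each pulled arm then becomes unavailable for a fixed delay. Papadigenopoulos and Caramanis gave a $(1-\frac1e)$-approximation and asked whether it is optimal. We identify where the difficulty of the problem lies. For every matroid and arbitrary delays, the problem reduces, at a loss of $1-\epsilon$, to planning over a number of rounds that depends on $\epsilon$ alone. This gives polynomial-time approximation schemes for uniform, partition, laminar and bounded-rank matroids. In contrast, the problem is APX-hard for graphic and for transversal matroids. Together, these results give a dichotomy: unless $\mathrm{NP}=\mathrm{RP}$, the graphic matroids of a minor-closed class admit an approximation scheme exactly when the class omits some graph. For arbitrary matroids we obtain the ratio $0.7$, which answers the original question, and the ratio $1-\sqrt{8/d}$ when all delays are at least $d$. All the algorithmic guarantees extend to unknown rewards with $\widetilde{O}(\sqrt T)$ approximate regret.

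## 1 Introduction

In the classical multi-armed bandit model, pulling an arm has no effect on later rounds. This is unrealistic when an arm is a worker who must rest or a product that should not be recommended too often. Recharging bandits [KI18] and blocking bandits [BSSS19] model such effects when one arm is played per round. Papadigenopoulos and Caramanis [PC21] combined blocking with the matroid bandits of [KWAEE14].

**Problem 1.1 (Matroid Blocking Bandits (MBB)).** We are given a matroid $\mathcal M$ of rank $r$ on a set $\mathcal A$ of $k$ arms. Arm $i$ has a known integer delay $d_i\ge1$ and i.i.d. rewards in $[0,1]$ of mean $\mu_i$. In each round the player pulls an independent set, and observes and collects the rewards of its arms. Any two pulls of arm $i$ must be at least $d_i$ rounds apart. The objective is the expected total reward over an unknown horizon $T$.

Even in the *full-information* setting, where $\mu$ is known, this is an NP-hard scheduling problem [SST09]. Let $\mathrm{OPT}(T)$ be its optimum. An *(asymptotic) $\alpha$-approximation* is a possibly randomized policy that uses polynomial time per round and has expected reward at least $\alpha\,\mathrm{OPT}(T)-\mathrm{poly}(k,\max_i d_i)$ for all $T$. A *PTAS* is a $(1-\epsilon)$-approximation for every fixed $\epsilon>0$.

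The $(1-\frac1e)$-approximation of [PC21] treats the weighted rank of $\mathcal M$ as an arbitrary monotone submodular function. In that generality, called Recurrent Submodular Welfare (RSW), the factor is optimal. The authors left open whether it is optimal for matroids. They observed that a PTAS exists when the rank and all delays are constant. They also noted that their hardness argument cannot apply to MBB, because welfare maximization with weighted rank functions is easy. Thus the right answer could have been anything from $1-\frac1e$ to a PTAS for all matroids. We rule out both extremes and give approximation schemes for broad classes of matroids with unrestricted delays.

### 1.1 Related Work

For rank one, the greedy policy is a $(1-\frac1e)$-approximation [BSSS19]. Uniform matroids appear in periodic scheduling with vacations [SST09] and in bandits with recharging payoffs [PCS22]. For independence systems with an exact optimization oracle, Atsidakou et al. [APB+21] prove a ratio of $\frac12$ and hardness beyond $1-\frac1e$. Their hard set systems are not matroids.

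Kleinberg and Immorlica [KI18] give a PTAS for one play per round with concave recovery of rewards, a model that excludes blocking. We borrow their idea of discarding a middle range of time scales. Kleinberg and Mishra [KM26] develop this idea into a PTAS for pinwheel scheduling. Both schemes enumerate schedules for the constantly many frequent arms and place the rare arms in the gaps. Under a matroid constraint, the number of frequent arms is unbounded, and a gap for one rare arm need not be a gap for another. Mendoza-Cadena et al. [MMNS26] study matroid versions of perpetual scheduling, where the time between services is bounded from above.

We also use the Poisson clock proof of the correlation gap [CCPV07]. Our queueing lemma uses nested spans, in the spirit of the analysis of matroid unions by Chekuri, Song and Zhang [CSZ24]. Graph coloring has been used before to prove exact hardness of periodic scheduling [BBNS02].

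### 1.2 Our Contributions

We keep the division of labor of [PC21]. Player A sees only the delays and restricts when each arm may be used. Player B optimizes the reward within these restrictions. In [PC21], Player B decides one round at a time. Our first result is that a constant amount of lookahead removes almost all of the loss.

**Theorem 1.2.** *Let $\epsilon\in(0,1)$, $q=\lceil 8/\epsilon\rceil$ and $L_0=q^{7q}$. Suppose we have an oracle that, for any weights and any $H\le L_0$, returns an $H$-round schedule on $\mathcal M$ of at least $\alpha$ times the optimal weight. Then a polynomial-time policy using this oracle has expected reward at least*
$$(1-\epsilon)\,\alpha\,\mathrm{OPT}(T)-k-2rL_0 .$$

The lookahead $L_0$ is independent of the matroid, its rank, the number of arms and the delays. The main step is a decoupling lemma, which lets the rare arms be sampled independently of the schedule of the frequent arms.

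Our second result shows that a true obstruction remains, even for very simple matroids.

**Theorem 1.3.** *There is an absolute constant $c>0$ such that, for every fixed $d\ge3$, MBB has no $(1-c/d^4)$-approximation unless $\mathrm{NP}=\mathrm{RP}$. This holds for graphic matroids and for transversal matroids, with unit rewards and all delays in $\{d,6d+1\}$.*

Combining the two gives the following classification.

**Theorem 1.4.** *With arbitrary delays, MBB has a PTAS on:*

1. *laminar matroids, including uniform and partition matroids;*
2. *matroids of bounded rank;*
3. *graphic and transversal matroids given by graphs that exclude a fixed minor.*

*Unless $\mathrm{NP}=\mathrm{RP}$, the graphic matroids of a minor-closed class of graphs admit a PTAS if and only if the class omits some simple graph.*

For arbitrary matroids, given by an independence oracle, we improve on $1-\frac1e\approx0.632$.

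**Theorem 1.5.** *For every matroid:*

*(a) A polynomial-time policy has expected reward at least $0.7\,\mathrm{OPT}(T)-O(k)$.*

*(b) For any integer $1\le d\le\min_i d_i$, a policy with running time polynomial in the input size and $d$ has expected reward at least $(1-\sqrt{8/d})\,\mathrm{OPT}(T)-k-rd$.*

By Theorems 1.3 and 1.5(b), the unavoidable loss for delays at least $d$ is $d^{-\Theta(1)}$. In comparison, the ratio of the algorithm of [PC21] can tend to $1-\frac1e$ as the delays grow. Finally, because Player A ignores the rewards, all of our policies can learn.

**Theorem 1.6.** *When $\mu$ is unknown, the guarantees of Theorems 1.2, 1.4 and 1.5 hold with a further additive loss of $O(\sqrt{krT\ln(2kT)}+kL)$. Here $L$ depends only on $\epsilon$ in Theorems 1.2 and 1.4. It equals $1000$ in Theorem 1.5(a) and $d$ in Theorem 1.5(b).*

Proofs not given in the main text are in the Appendix.

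## 2 Preliminaries on Matroids and Jobs

**The benchmark.** We write $\mathrm{rk}$ and $\mathrm{cl}$ for rank and closure, and $z(S)=\sum_{i\in S}z_i$. The matroid polytope is $\mathcal P(\mathcal M)=\{z\ge0: z(S)\le \mathrm{rk}(S)\ \forall S\}$. Its points satisfy $z(\mathrm{cl}\,X)\le\mathrm{rk}(X)$ for all $X$. A *schedule* is a sequence of independent sets that respects the delays. Its *weight* is the sum of $\mu_i$ over its plays. As in [PC21], let
$$\mathrm{LP}=\max\{\mu\cdot z:\ z\in\mathcal P(\mathcal M),\ z_i\le 1/d_i\ \forall i\}.$$
A $T$-round schedule plays arm $i$ at most $\lceil T/d_i\rceil$ times. Deleting one play of each arm from an optimal schedule gives the following.

**Fact 2.1.** *Some $T$-round schedule of weight at least $\mathrm{OPT}(T)-k$ plays each arm $i$ at most $T/d_i$ times. Hence $\mathrm{OPT}(T)\le T\cdot\mathrm{LP}+k$.*

**Jobs.** A *job* $(i,W)$ consists of an arm $i$ and a *window* $W$ of rounds. It is *released* in the first round of $W$. A multiset of jobs is *servable* if each job can be assigned a round of its window so that the jobs in each round have distinct arms forming an independent set.

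The servable sets form a matroid, since they are induced through a bipartite graph from a direct sum of copies of $\mathcal M$ [Sch03]. Let $\nu$ be its rank function. Let $\mathrm{val}(J)$ be the largest weight of a servable subset of $J$, where job $(i,W)$ has weight $\mu_i$. Weighted matroid intersection finds such a subset and its assignment in polynomial time.

Write $J|S$ for the jobs of $J$ whose arms lie in $S$. The greedy algorithm gives $\mathrm{val}(J)=\int_0^1\nu(J|\{i:\mu_i\ge\theta\})\,d\theta$. This allows us to ignore the weights.

**Fact 2.2.** *Let $J$ be a random set of jobs and $a\in\mathbb R^{\mathcal A}$. If $\mathbb E\,\nu(J|S)\ge a(S)$ for all $S\subseteq\mathcal A$, then $\mathbb E\,\mathrm{val}(J)\ge\mu\cdot a$.*

**Two sampling lemmas.** The first says that wide windows absorb random fluctuations.

**Lemma 2.3.** *Let $\mathcal N$ be a matroid on $E$, let $y\in\mathcal P(\mathcal N)$, and let $1\le w\le m$ be integers. Suppose that each $i\in E$ independently releases at most one job, doing so in each round $t\in[m]$ with probability $y_i$. The window of that job is $[t,t+w-1]\cap[m]$. Then the set $J$ of released jobs satisfies, with respect to $\mathcal N$,*
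$$\mathbb E\,\nu(J)\ge (m-w+1)\,\frac{w}{w+1}\,y(E).$$

The second is a form of the correlation gap with a separate factor for each arm.

**Lemma 2.4.** *Let $z$ be feasible for LP, and let $X$ contain each arm $i$ independently with probability $x_i$. Then $\mathbb E\,\mathrm{rk}(X)\ge\sum_i z_i\big(1-(1-x_i)^{d_i}\big)$.*

## 3 Reduction to a Constant Horizon

We cut time into *epochs* of constant length $L$. An arm whose delay is much longer than $L$ is offered to Player B in about an $L/d_i$ fraction of the epochs, independently of all other arms. Submodularity alone cannot justify this step.

**Remark 3.1.** Consider RSW with $d$ disjoint groups $E_1,\dots,E_d$ of $n$ elements, all of delay $d$, and $f(S)=1-\prod_j(1-|S\cap E_j|/n)$. Cycling through the groups earns $1$ per round. For $n\gg d\gg L$, an epoch receives only about an $L/d$ fraction of each group. On subsets of this sample, $f(S)\approx1-e^{-|S|/n}$. So even optimal planning within the epoch earns only about $1-\frac1e$ per round.

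**Algorithm 3.2 (EPOCH-PLANNER).** Choose $j\in\{0,\dots,q-1\}$ uniformly, and set $D=q^{7j}$ and $L=q^6D$. Call arm $i$ *short* if $d_i\le D$ and *long* if $d_i>qL$. Discard all other arms.

Short arms are offered in every epoch. Each long arm $i$ is offered in the epochs of one residue class modulo $n_i=\lceil d_i/L\rceil+1$, chosen uniformly and independently. In each epoch, play the oracle's $(L-D)$-round schedule on the offered arms, and then play nothing for $D$ rounds.

To restrict the oracle to the offered arms, give the others weight zero and delete their plays.

### 3.1 Correctness and approximation guarantee

Plays of a short arm in different epochs are more than $D$ rounds apart. Plays of a long arm $i$ in different epochs are more than $(n_i-1)L\ge d_i$ rounds apart. Hence the policy is feasible.

To bound its reward, we look at a random short stretch of an optimal schedule, with short plays $A$ and long plays $B$. We would like to concatenate independent copies of $A$ and fit a fresh sample of long arms around them. The natural amount of room for arm $i$ beside $A$ is $\mathbb P(i\in B\mid A)$. However, this may vanish except on a very rare event, which no constant number of copies is likely to see. The next lemma spreads the room out.

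**Lemma 3.3 (Decoupling).** *Let $\mathcal N$ be a matroid on $E_0\sqcup E_1$. Let $A\cup B$ be a random independent set with $A\subseteq E_0$ and $B\subseteq E_1$. Put $x_i=\mathbb P(i\in B)$ and $n=\mathbb E|A\cup B|$. For every $q\ge1$ there are vectors $y^A\in\mathcal P((\mathcal N/A)|E_1)$, depending only on $A$, such that*
$$y^A\le qx,\qquad \mathbb E\,y^A\le x,\qquad \mathbb E\,y^A(E_1)\ge x(E_1)-n/q .$$

*Proof of Theorem 1.2.* Fix $T$ and take the schedule of Fact 2.1, of weight $V\ge\mathrm{OPT}(T)-k$. Remove the discarded arms, and let $V_j$ be the remaining weight. The discarded ranges $(q^{7j},q^{7j+7}]$ are disjoint, so $\mathbb E_jV_j\ge(1-1/q)V$. Now fix $j$.

*Step 1: a random frame.* Put $\ell=qD$, $K=q^3$ and $m=q^2$. An epoch consists of $K$ groups of $m$ *frames*, each of $\ell$ rounds. Call the first $\ell-D$ rounds of a frame *usable*.

Extend the schedule by empty rounds in both directions. Cut out $\ell-D$ consecutive rounds, starting at a uniform point of $\{1-\ell,\dots,T\}$, and renumber them $1,\dots,\ell-D$. Every play is included with probability $(\ell-D)/(T+\ell)$.

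Let $E_0$ consist of the jobs $(i,\{t\})$ for short $i$ and $t\in[\ell-D]$. Let $E_1$ contain one job $(i,[\ell-D])$ for each long $i$; we identify this job with its arm. Let $\mathcal N$ be the matroid of servable subsets of $E_0\cup E_1$. A long arm occurs at most once in the sampled stretch. So the stretch defines a random independent set $A\cup B$ of $\mathcal N$, and Fact 2.1 gives $x_i:=\mathbb P(i\in B)\le\ell/d_i$.

*Step 2: jobs for an epoch.* Draw independent copies $A_1,\dots,A_K$ of $A$, independently of the offers. Form a set $J$ of jobs as follows. Place a translate of $A_h$ in each frame of group $h$. Give every offered long arm one job whose window consists of all usable rounds of the epoch.

Serving any servable subset of $J$ gives an $(L-D)$-round schedule of offered arms. Indeed, each $A_h$ respects the delays, and the usable parts of frames are separated by $D$ empty rounds. We claim that
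$$\mathbb E\,\nu(J)\ge(1-2/q)^3Km\,n,\qquad\text{where } n=\mathbb E|A\cup B|. \tag{1}$$

*Step 3: there is room for the long arms.* Apply Lemma 3.3 and let $Y_i=\frac1K\sum_h y_i^{A_h}$. Since $0\le y_i^A\le qx_i$ and $\mathbb E\,y_i^A\le x_i$, we have $\mathrm{Var}(Y_i)\le qx_i^2/K=(x_i/q)^2$. Using $\mathbb EY_i\le x_i$ again,
$$\mathbb E\min(Y_i,x_i)\ge\mathbb EY_i-\mathbb E|Y_i-\mathbb EY_i|\ge \mathbb EY_i-x_i/q .$$
Summing over the long arms gives
$$\mathbb E|A|+\sum_{i\in E_1}\mathbb E\min(Y_i,x_i)\ge(1-2/q)\,n. \tag{2}$$

*Step 4: placing the offered arms.* Condition on $A_1,\dots,A_K$. Put $\lambda_i=(1-2/q)\min(1,x_i/Y_i)$, with $\lambda_i=0$ if $Y_i=0$. Because $d_i>qL$,
$$\sum_h m\lambda_iy_i^{A_h}=(1-2/q)Km\min(Y_i,x_i)\le(1-2/q)\frac L{d_i}\le\frac1{n_i}.$$
The right side is the probability that $i$ is offered. We may therefore send each offered long arm to at most one frame, independently, so that $i$ reaches each frame of group $h$ with overall probability $\lambda_iy_i^{A_h}$.

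Apply Lemma 2.3 to group $h$, with the matroid $(\mathcal N/A_h)|E_1$, with frames in place of rounds, and with $w=q$. In expectation, at least $(1-2/q)\,m\sum_i\lambda_iy_i^{A_h}$ arms can be distributed among these frames so that each frame receives an independent set of $\mathcal N/A_h$. Such a set is servable in its frame together with $A_h$. Summing over $h$ and removing the conditioning,
$$\mathbb E\,\nu(J)\ge Km\Big(\mathbb E|A|+(1-2/q)^2\sum_i\mathbb E\min(Y_i,x_i)\Big).$$
Together with (2), this proves (1).

*Step 5: restoring the weights.* The proof of (1) applies unchanged after deleting all arms outside any set $S$. By Fact 2.2, the best schedule of an epoch has expected weight at least
$$(1-2/q)^3Km\,\frac{\ell-D}{T+\ell}\,V_j\ \ge\ (1-7/q)\,\frac{L}{T+L_0}\,V_j .$$
We may assume $T\ge L_0$, as the theorem is otherwise trivial. The complete epochs cover at least $T-L_0$ rounds. Averaging over $j$, the expected sum of their optima is at least
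$$(1-8/q)\,\frac{T-L_0}{T+L_0}\,V\ \ge\ (1-\epsilon)\,\mathrm{OPT}(T)-k-2rL_0,$$
where we used $V\le rT$. The oracle collects at least an $\alpha$ fraction of this sum. ∎

## 4 When an Approximation Scheme Exists

### 4.1 Hardness of approximation

An arm played at its maximum rate occupies a residue class, which we treat as a color. An arm with a coprime delay meets every such class, so it can test whether two colors are equal. We reduce from the following problem.

**Theorem 4.1 ([FHKS02]).** *For some $\gamma>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every assignment of three colors leaves at least a $\gamma$ fraction of the edges monochromatic.*

*Proof of Theorem 1.3.* Let $F$ be a 5-regular graph on $n$ vertices, with its edges oriented arbitrarily. We build a graph $G$. For each vertex $v$ of $F$, take a $d$-clique $Q_v=\Delta_v\sqcup K_v$, where $|\Delta_v|=3$ and $v\in\Delta_v$. For each edge $(u,v)$ of $F$, add the edge $uv$ and all edges between $K_u$ and $\Delta_v$. (For $d=3$ this gives $G=F$.) The maximum degree of $G$ is at most $\max(6d-11,d+14)\le6d$. By Vizing's theorem, its edges split into $d'=6d+1$ matchings.

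Create a *vertex arm* of delay $d$ for each vertex of $G$, and an *edge arm* of delay $d'$ for each edge of $G$. All rewards are $1$. We use either of two matroids:

- In the graphic matroid, we add an apex to $G$, and the arm of a vertex is the edge joining it to the apex.
- In the transversal matroid, a vertex arm can be matched to its vertex, and an edge arm to either endpoint.

In both, an edge arm together with the arms of its two endpoints is dependent. In both, the arms of a stable set together with the arms of a matching are independent. Put $\Lambda=\sum_i1/d_i\le n+nd/2\le nd$, and let $T$ be a multiple of $dd'$.

*Completeness.* A proper 3-coloring of $F$ extends to a proper $d$-coloring of $G$: use colors $1,2,3$ on every $\Delta_v$ and the other colors on every $K_v$. In round $t$, play color class $t\bmod d$ and matching $t\bmod d'$. This is a schedule of weight $T\Lambda$.

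*Soundness.* Suppose that $F$ is a no-instance, and fix any schedule. Call an arm *idle* in a round if it is available but not played. Consider a block of $dd'$ consecutive rounds. An arm $i$ that is never idle in the block is played there exactly on one residue class modulo $d_i$.

Call an edge $(u,v)$ of $F$ *clean* if no vertex or edge arm of $G[Q_u\cup Q_v]$ is idle in the block. In that case the residues of the vertex arms properly color $G[Q_u\cup Q_v]$. Otherwise, since $\gcd(d,d')=1$, some round of the block would contain an edge arm and both its endpoint arms. Both $K_u\cup\Delta_u$ and $K_u\cup\Delta_v$ are $d$-cliques. So $\Delta_u$ and $\Delta_v$ carry the same three residues, while $u$ and $v$ carry different ones.

Color each vertex $v$ of $F$ by the position of its residue among the three residues of $\Delta_v$, listed in increasing order. Where this is undefined, use any color. All clean edges are then properly colored, so at least $5\gamma n/2$ edges are not clean. Each arm affects at most five edges of $F$. Hence at least $\gamma n/2$ arms are idle at some time in every block.

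An arm $i$ that is idle $s_i$ times is played at most $(T-s_i)/d_i+1$ times. The schedule therefore has weight at most
$$T\Lambda+k-\frac{T}{dd'}\cdot\frac{\gamma n}{2d'}\ \le\ T\Lambda\Big(1-\frac{\gamma}{98d^4}\Big)+k. \tag{3}$$

Set $c=\gamma/100$ and run a $(1-c/d^4)$-approximation for a sufficiently large polynomial $T$. On a yes-instance its reward is at most $T\Lambda$, and its expected reward exceeds the right side of (3) by a constant fraction of $T\Lambda$. So it exceeds that bound with constant probability. On a no-instance it never does. This gives $\mathrm{NP}=\mathrm{RP}$. ∎

### 4.2 Approximation schemes

*Proof of Theorem 1.4.* By Theorem 1.2, it suffices to solve the $H$-round problem within a factor $1-\epsilon$ for constant $H$.

*Laminar matroids.* Refine the given laminar family to a binary tree whose leaves are the arms, giving the new sets infinite capacity. For every node and every vector in $\{0,\dots,k\}^H$, compute the best schedule of the arms below that node with these numbers of plays in the $H$ rounds. At a leaf, enumerate the at most $2^H$ patterns that respect the delay. At an internal node, combine the tables of the children. At every node, discard the vectors that exceed its capacity. This takes time $(k+1)^{O(H)}$.

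*Bounded rank.* Enumerate the at most $(k+1)^{rH}$ schedules.

*Graphs excluding a fixed minor.* We follow Baker's approach [Bak94]. By [DHK05], for every $s\ge2$ the edges of such a graph can be partitioned in polynomial time into $s$ classes, so that deleting any one class leaves treewidth $O(s)$. We put parallel edges in the same class and take $s=\lceil1/\epsilon\rceil$. A schedule is described by $H$ edge sets: forests in the graphic case, and matchings in the transversal case. Every play uses one edge. So deleting some class costs at most an $\epsilon$ fraction of the optimum.

Label each arm by $\min(d_i,H)$. Feasibility of the $H$ edge sets is then expressed by a fixed monadic second-order formula, and the objective is linear. Such problems are solvable in polynomial time on graphs of bounded treewidth [ALS91]. We try all $s$ deletions and keep the best schedule.

Finally, a minor-closed class that omits a simple graph excludes it as a minor. For the class of all simple graphs, Theorem 1.3 applies. ∎

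## 5 General Matroids

### 5.1 The full-information setting

For arbitrary matroids, Player A must leave Player B a tractable problem. We let Player A release jobs so that distinct windows of arm $i$ are at distance at least $d_i$. Every assignment of these jobs then respects the delays, and Player B can optimize by matroid intersection. Interleaved scheduling [PC21] is the case in which every window is a single round.

*Proof of Theorem 1.5(b).* Let $w=\lceil\sqrt{d/2}\,\rceil$. Each arm $i$ independently picks a uniform residue class modulo $d_i+w-1$. It releases a job with window $[t,t+w-1]$ at every $t$ in this class. Use epochs of length $d$. In each epoch, truncate the windows of its jobs at the end of the epoch and serve a set of maximum weight.

Let $z$ be optimal for LP. Arm $i$ releases at most one job per epoch. It does so in each round with probability $1/(d_i+w-1)\ge z_id/(d+w-1)$. Thin the jobs to the latter probability, and apply Lemma 2.3 and Fact 2.2. The expected reward per round of a complete epoch is at least
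$$\frac{d-w+1}{d+w-1}\cdot\frac w{w+1}\,\mathrm{LP}\ \ge\ \Big(1-\frac{2(w-1)}d-\frac1{w+1}\Big)\mathrm{LP}\ \ge\ \big(1-\sqrt{8/d}\big)\,\mathrm{LP}.$$
Fact 2.1 and $\mathrm{LP}\le r$ complete the proof. ∎

For short delays, even one extra round per window is expensive, so we give it only to a random subset of the arms. For $d\ge2$ and $u\in[0,\frac12]$, define
$$p_d=\frac{2d^2-2d+1}{4d(d^2-1)},\qquad g_d(u)=p_d+\frac ud .$$
Then $\frac1{2(d+1)}\le p_d\le\frac1{2d}$ and $g_d(u)\le\frac1d\le\frac12$.

**Algorithm 5.1 (MIXED-WINDOWS).** Each arm of delay $d\ge2$ independently draws a type and a label, as follows:

- it is *rigid* with label $0$ with probability $dp_d$;
- it is *rigid* with label $u\in(0,\frac12]$ with density $2g_d(u)$;
- it is *flexible* with label $u\in(0,\frac12]$ with density $(1+\frac1d)(1-2g_d(u))$.

Arms of delay $1$ are rigid with label $0$. A rigid arm releases jobs with windows $\{t\}$ on a uniform residue class modulo $d$. A flexible arm releases jobs with windows $\{t,t+1\}$ on a uniform residue class modulo $d+1$. The classes are chosen independently. In each epoch of $1000$ rounds, serve a maximum-weight servable set of the jobs released in its first $999$ rounds.

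The three cases have total probability $p_d(d-\frac1d)+\frac12+\frac1{2d}-\frac1{4d^2}=1$. The labels are used only in the analysis, which leads to the following quantity.

**Lemma 5.2.** *For every $d\ge2$,*
$$\beta_d:=e^{-1}(1-p_d)^d+\int_0^{1/2}e^{2u-1}\big(1-2g_d(u)\big)^d\,du<0.299 .$$

*Proof of Theorem 1.5(a).* Let $z$ be optimal for LP and put $Z=z(\mathcal A)$. Place the jobs on a cycle of rounds whose length is a multiple of $1000$ and of all $d_i$ and $d_i+1$. Their distribution is invariant under rotation.

Consider the following *first-fit* process. Treat the arms in increasing order of label. Put each job in the first round of its window whose current set does not span its arm, if there is such a round. Let $S_t(u)$ be the closure of the set in round $t$ after all labels up to $u$ have been treated. Put $R(u)=\mathbb E\,\mathrm{rk}(S_t(u))$, which does not depend on $t$.

First-fit is monotone: removing jobs can only shrink the closures. To see this, suppose that the closures of one run are contained in those of another, and treat the same job in both. If the first run puts it in round $t$, then the earlier rounds of its window span its arm in both runs. So the second run either already spans the arm in round $t$ or puts it there. The inclusions are preserved.

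Fix an arm $i$ with $d=d_i\ge2$ and a value $u>0$, and write $g=g_d(u)$. Run the process without arm $i$ up to label $u$. Let $\pi_s$ be the probability that exactly $s$ of the rounds $t,t+1$ then span $i$. By rotation invariance, a given round fails to span $i$ with probability $\pi_0+\pi_1/2$. The windows of $i$ are disjoint, so its jobs do not affect one another. Its contribution to $R'(u)$ is therefore
$$\frac{2g}d\Big(\pi_0+\frac{\pi_1}2\Big)+\frac{1-2g}d(\pi_0+\pi_1)=\frac{\pi_0+(1-g)\pi_1}{d}. \tag{4}$$

The event that $i$ has label at most $u$ and releases a job in a given round has probability $p_d+u/d=g$. This event is independent of the run without $i$, and it forces that round to span $i$. By monotonicity,
$$\mathbb P\big(i\notin S_t(u)\cap S_{t+1}(u)\big)\le\pi_0+(1-g)\pi_1. \tag{5}$$
For arms of delay $1$ the left side is zero. Combining (4), (5) and $z_i\le1/d_i$, and then using submodularity of the rank,
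$$R'(u)\ \ge\ Z-\mathbb E\,z\big(S_t(u)\cap S_{t+1}(u)\big)\ \ge\ Z-2R(u)+\mathbb E\,\mathrm{rk}\big(S_t(u)\cup S_{t+1}(u)\big).$$

The union contains every arm that has label at most $u$ and releases a job in round $t$ or $t+1$. These events are independent across arms. They have probability $2g_{d_i}(u)$ if $d_i\ge2$, and probability $1$ otherwise. Apply Lemma 2.4 to this set, and also to the arms of label $0$ released in round $t$. For the deficit $\Phi=Z-R$ we obtain
$$\Phi'(u)\le-2\Phi(u)+\sum_{i:d_i\ge2}z_i\big(1-2g_{d_i}(u)\big)^{d_i},\qquad \Phi(0)\le\sum_{i:d_i\ge2}z_i(1-p_{d_i})^{d_i}.$$
Multiplying by $e^{2u-1}$ and integrating gives $\Phi(\frac12)\le\sum_{i:d_i\ge2}z_i\beta_{d_i}\le0.299Z$. So at least $0.701Z$ jobs per round are servable in expectation.

Now delete the jobs released in one residue class modulo $1000$. On average over the classes, a servable set keeps a $0.999$ fraction of its jobs. By rotation invariance, every class leaves the same expected rank. After the deletion, the cycle splits into epochs distributed as those of the algorithm. Hence an epoch has expected rank at least $0.999\cdot0.701Z\ge0.7Z$ per round.

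The same argument applies to every subset of the arms. By Fact 2.2, complete epochs earn at least $0.7\,\mathrm{LP}$ per round in expectation. Fact 2.1 completes the proof. ∎

### 5.2 The bandit setting and regret analysis

In each of our policies, Player A assigns a family of permitted schedules to every epoch, without looking at the rewards or at earlier choices. Any selection of one schedule per epoch is feasible. Our proofs bound from below the expected sum of the optima of these families. It remains to compete with those optima, for which we use the standard argument for combinatorial UCB [KWAS15, CWYW16].

*Proof of Theorem 1.6.* Condition on the choices of Player A, and let $L$ be the epoch length. Consider an epoch starting in round $t$. Let $N_i$ be the number of earlier plays of arm $i$ and $\hat\mu_i$ their average reward. Player B runs the same $\alpha$-approximate optimizer as before (with $\alpha=1$ in Theorem 1.5) on the weights
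$$\bar\mu_i=\min(1,\hat\mu_i+c_i),\qquad c_i=\sqrt{2\ln(2kt)/N_i},$$
taking $\bar\mu_i=1$ if $N_i=0$.

By Hoeffding's inequality and a union bound over $i$ and $N_i$, all sampled arms satisfy $|\hat\mu_i-\mu_i|\le c_i$ except with probability at most $t^{-3}$. The exceptional epochs cost $O(rL)$ in total expectation. In any other epoch $\bar\mu\ge\mu$. So the chosen schedule falls short of $\alpha$ times the optimum of the epoch by at most the sum of $\min(1,2c_i)$ over its plays.

Each arm has at most $2L$ plays in epochs with $N_i<L$. In a later epoch, its $s$-th play overall satisfies $s\le N_i+L\le2N_i$, and so costs at most $4\sqrt{\ln(2kT)/s}$. There are at most $rT$ plays. By the Cauchy–Schwarz inequality, the total cost is at most $2kL+8\sqrt{krT\ln(2kT)}+O(rL)$. ∎

## Conclusion and Further Directions

Unless $\mathrm{NP}=\mathrm{RP}$, the approximation threshold of MBB lies strictly between $1-\frac1e$ and $1$. The difficulty is confined to planning over constantly many rounds, and it disappears for the classes of Theorem 1.4.

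We have not determined the exact threshold. It is at least $0.7$, while our upper bound is very close to $1$. For delays at least $d$, the exponent in the optimal loss remains between $\frac12$ and $4$. Finally, the lookahead in Theorem 1.2 is $(1/\epsilon)^{O(1/\epsilon)}$, so the resulting schemes are not practical. It would be useful to know whether $\mathrm{poly}(1/\epsilon)$ rounds suffice.

## References

- [ALS91] S. Arnborg, J. Lagergren, D. Seese. Easy problems for tree-decomposable graphs. *J. Algorithms* 12, 1991.
- [APB+21] A. Atsidakou, O. Papadigenopoulos, S. Basu, C. Caramanis, S. Shakkottai. Combinatorial blocking bandits with stochastic delays. *ICML*, 2021.
- [Bak94] B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.
- [BBNS02] A. Bar-Noy, R. Bhatia, J. Naor, B. Schieber. Minimizing service and operation costs of periodic scheduling. *Math. Oper. Res.* 27, 2002.
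- [BSSS19] S. Basu, R. Sen, S. Sanghavi, S. Shakkottai. Blocking bandits. *NeurIPS*, 2019.
- [CCPV07] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.
- [CSZ24] C. Chekuri, J. Song, W. Zhang. Contention resolution for the $\ell$-fold union of a matroid via the correlation gap. *SOSA*, 2024.
- [CWYW16] W. Chen, Y. Wang, Y. Yuan, Q. Wang. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. *JMLR* 17, 2016.
- [DHK05] E. Demaine, M. Hajiaghayi, K. Kawarabayashi. Algorithmic graph minor theory: decomposition, approximation, and coloring. *FOCS*, 2005.
- [FHKS02] U. Feige, M. Halldórsson, G. Kortsarz, A. Srinivasan. Approximating the domatic number. *SIAM J. Comput.* 32, 2002.
- [KI18] R. Kleinberg, N. Immorlica. Recharging bandits. *FOCS*, 2018.
- [KM26] R. Kleinberg, A. Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974, 2026.
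- [KWAEE14] B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, B. Eriksson. Matroid bandits: fast combinatorial optimization with learning. *UAI*, 2014.
- [KWAS15] B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.
- [MMNS26] M. Mendoza-Cadena, A. Merino, M. A. Nielsen, K. Schewior. Combinatorial perpetual scheduling: existence and computation of low-height schedules. arXiv:2602.11826, 2026.
- [PC21] O. Papadigenopoulos, C. Caramanis. Recurrent submodular welfare and matroid blocking bandits. arXiv:2102.00321, 2021.
- [PCS22] O. Papadigenopoulos, C. Caramanis, S. Shakkottai. Non-stationary bandits under recharging payoffs: improved planning with sublinear regret. *NeurIPS*, 2022.
- [Sch03] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
- [SST09] J. Sgall, H. Shachnai, T. Tamir. Periodic scheduling with obligatory vacations. *Theoret. Comput. Sci.* 410, 2009.

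## A Preliminaries: Omitted Proofs

*Proof of Lemma 2.3.* Let $n=m-w+1$, and discard the jobs released after round $n$. One element at a time, replace the job of $i$ by a Poisson process of rate $y_i$ on $(0,n]$. An arrival at time $s$ releases a job in round $\lceil s\rceil$.

This replacement does not increase the expected rank. Indeed, fix the jobs of the other elements, and let $\delta_t$ be the marginal rank of one job of $i$ released in round $t$. The expected contribution of $i$ is $y_i\sum_{t\le n}\delta_t$ before the replacement. By submodularity, it is at most this afterwards.

Treat the arrivals in time order. Put each in the first round of its window whose current set does not span its element, and reject it if there is none. Let $I_t(s)$ be the set in round $t$ at time $s$. For $t\ge\lceil s\rceil$, every job in $I_{t+1}(s)$ has already tried round $t$. Hence $\mathrm{cl}\,I_{t+1}(s)\subseteq\mathrm{cl}\,I_t(s)$. Define
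$$h_{-1}=n\,y(E),\qquad h_j=\int_0^n\mathbb E\,y\big(\mathrm{cl}\,I_{\lceil s\rceil+j}(s)\big)\,ds\quad(0\le j<w).$$
Since the closures are nested, the expected number of jobs placed exactly $j$ rounds after their release is $h_{j-1}-h_j$. The expected number of rejections is $h_{w-1}$.

As $y\in\mathcal P(\mathcal N)$ and the sets only grow, $h_j\le\sum_{t=1}^n\mathbb E|I_{t+j}(t)|$. This sum counts each job at most once, and counts only jobs placed at least $j$ rounds after their release. Therefore
$$h_j\le h_{j-1}-h_{w-1}.$$
Summing over $j=0,\dots,w-1$ gives $(w+1)h_{w-1}\le n\,y(E)$. So at least $\frac w{w+1}\,n\,y(E)$ jobs are served in expectation. ∎

*Proof of Lemma 2.4.* By continuity we may assume that all $x_i<1$. Put $\tau_i=-d_i\ln(1-x_i)$. Give arm $i$ a Poisson clock of rate $1/d_i$ that is active during $[-\tau_i,0]$. Let $X(s)$ be the set of arms whose clocks have rung by time $s$, so that $X(0)$ is distributed as $X$. For $\psi(s)=\mathbb E\,\mathrm{rk}(X(s))$ we have
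$$\psi'(s)=\sum_{i:\,s>-\tau_i}\frac1{d_i}\,\mathbb P\big(i\notin\mathrm{cl}\,X(s)\big)\ \ge\sum_{i:\,s>-\tau_i}z_i-\psi(s).$$
Multiplying by $e^s$ and integrating gives $\psi(0)\ge\sum_iz_i(1-e^{-\tau_i})$, as claimed. ∎

## B Reduction to a Constant Horizon: Omitted Proofs

*Proof of Lemma 3.3.* For a monotone submodular function $f$ on $E_1$ with $f(\emptyset)=0$, let $P_f=\{y\ge0:y(S)\le f(S)\ \forall S\}$. We use two standard facts [Sch03, Chapter 44].

1. For $b\ge0$, the set $\{y\in P_f:y\le b\}$ is the polymatroid of the function $S\mapsto\min_{U\subseteq S}\{f(U)+b(S\setminus U)\}$. The largest value of $y(E_1)$ on this set is the value of that function at $E_1$.
2. The polymatroid of a sum of such functions is the Minkowski sum of their polymatroids.

Let $\rho$ be the rank function of $\mathcal N$. By the first fact, $\{y\in\mathcal P((\mathcal N/A)|E_1):y\le qx\}$ is the polymatroid of
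$$f_A(S)=\min_{U\subseteq S}\big\{\rho(U\cup A)+q\,x(S\setminus U)\big\}-|A| .$$
We show that
$$\mathbb E f_A(S)\ge x(S)-n/q\qquad\text{for every }S\subseteq E_1. \tag{6}$$

The minimizing set $U$ depends on $A$, and we replace it by a set that does not. Let $C\subseteq S$ minimize $\rho(C)+q\,x(S\setminus C)$. For any $U\subseteq S$, comparing $C$ with $C\cap U$ and with $C\cup U$ gives
$$\rho(C)-\rho(C\cap U)\le q\,x(C\setminus U),\qquad \rho(C\cup U)\ge q\,x(U\setminus C).$$
The first inequality and submodularity give
$$\rho(U\cup A)+q\,x(C\setminus U)\ge\rho(U\cup C\cup A).$$
The second inequality and monotonicity give
$$\rho(U\cup C\cup A)\ge\tfrac1q\,\rho(C\cup U)+\big(1-\tfrac1q\big)\rho(C\cup A)\ge x(U\setminus C)+\big(1-\tfrac1q\big)\rho(C\cup A).$$
Chain these two bounds and add $q\,x(S\setminus(U\cup C))\ge x(S\setminus(U\cup C))$. Since $U$ was arbitrary,
$$f_A(S)+|A|\ge x(S\setminus C)+\big(1-\tfrac1q\big)\rho(C\cup A).$$
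The set $C$ is deterministic, and $A\cup(B\cap C)$ is independent. Hence $\mathbb E\,\rho(C\cup A)\ge\mathbb E|A|+x(C)$. Taking expectations and using $\mathbb E|A|+x(C)\le n$ proves (6).

Let $f=\mathbb Ef_A$. By the first fact and (6), some $y\in P_f$ satisfies $y\le x$ and $y(E_1)\ge x(E_1)-n/q$. By the second fact, $y=\mathbb E\,y^A$ for some vectors $y^A\in P_{f_A}$. These vectors have all the required properties. ∎

## C General Matroids: Omitted Proofs

*Proof of Lemma 5.2.* For $d=2$ and $d=3$ we have $p_2=\frac5{24}$ and $p_3=\frac{13}{96}$. Integration by parts gives $\beta_2<0.264$ and $\beta_3<0.291$.

Let $d\ge4$, and put $v=1-2g_d(u)$ and $\varphi(u)=e^{2u-1}v^d$. Then
$$\frac{\varphi''}{\varphi}=\frac4{v^2}\Big((1-v)^2-\frac1d\Big)\le0,$$
because $0\le1-v\le2/d$. So $\varphi$ is concave, and its integral over $[0,\frac12]$ is at most $\frac12\varphi(\frac14)$. Thus
$$\beta_d\le e^{-1}(1-p_d)^d+\tfrac12e^{-1/2}\Big(1-2p_d-\frac1{2d}\Big)^d. \tag{7}$$
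For $4\le d\le9$, the right side of (7), rounded up, is as follows.

| $d$ | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|
| bound | 0.2969 | 0.2980 | 0.2980 | 0.2977 | 0.2973 | 0.2969 |

For $d\ge10$, use $p_d\ge\frac1{2(d+1)}$ and $\ln(1-s)\le-\frac{2s}{2-s}$ in (7). This gives
$$\beta_d\le\exp\Big(-1-\frac{2d}{4d+3}\Big)+\frac12\exp\Big(-\frac12-\frac{6d^2+2d}{4d^2+d-1}\Big)\le e^{-63/43}+\frac{e^{-2}}2<0.2988 .$$
∎
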